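\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tE}{\tilde{\mathrm{E}}}
\newcommand{\tP}{\tilde{\mathrm{P}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\lPPL}{\log\mathrm{PPL}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of Pareto Optimality for Watermarks\\ of Large Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A watermark for a large language model (LLM) should be easy to detect and should do little harm to the text. \citet{Wouters} showed that a threshold rule, the OPT watermark, balances these aims in a Pareto optimal way within a class of green-red watermarks. This paper proves that theorem, under its original assumptions, by averaging a single inequality. The argument treats both objectives and all thresholds at once. It also shows that any watermark in the class that does as well as OPT generates the same distribution of texts.
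\end{abstract}

\section{Introduction}
\label{sec:intro}

Text written by an LLM can be hard to tell apart from text written by a person. Watermarking addresses this by leaving a statistical trace during generation. In the scheme of \citet{KGW}, a key and the preceding text mark part of the vocabulary as \emph{green} and the rest as \emph{red}. The generator favors green tokens, and the detector counts them.

Favoring green tokens more strongly helps the detector but may harm the text. \citet{Wouters} called this the \emph{test-text trade-off} and measured its two sides by the expected green count and the expected log-perplexity. The main theorem of that paper states that the following rule is Pareto optimal: force a green token when the damage of doing so is at most a threshold $\beta\geq0$, and otherwise leave the model alone.

The original proof first derives how much each objective moves relative to the unwatermarked model. It then passes to a bivariate density, splits the set where a competitor differs from OPT into two regions, and compares double integrals over them. This handles competitors with a higher green count. Competitors with a lower log-perplexity need a second argument, which is left to the reader.

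\paragraph{Our contribution.}
We view a watermark as choosing only the probability of the color green, and compare a competitor directly with OPT at the prefixes that the competitor generates. The two shift formulas, the density and the second argument are then unnecessary, and $\beta=0$ is no longer a special case. What remains is Inequality~\eqref{eq:key} and its average. The use of such a pointwise inequality is classical, going back to the lemma of \citet{NP}. Section~\ref{sec:related} explains what is borrowed and what is saved. The proof, in Appendices~\ref{app:objectives} and~\ref{app:proof}, relies on no outside result.

\section{Green-Red Watermarks for LLMs}
\label{sec:watermarks}

We use the setting of \citet{Wouters}. A prompt is drawn from a fixed distribution, after which tokens $V_1,\dots,V_T$ are generated from a vocabulary $\V$ of finite size $N$. The prefix $V_{:t}$ consists of the prompt and all tokens before position $t$. It determines the next-token distribution $p_t$ of the LLM, the green list $\G_t\subset\V$ and the green mass $\Gamma_t=\sum_{v\in\G_t}p_t(v)$. The definitions below require $0<\Gamma_t<1$, which holds for a softmax model whenever both lists are nonempty.

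A watermark is given by a \emph{shift function} $\Delta$ with $0\leq\Delta(p_t,\G_t)\leq1-\Gamma_t$. The set of these functions is denoted by $\Upsilon$. With
\[
q_t=\Gamma_t+\Delta(p_t,\G_t)\in[\Gamma_t,1],
\]
the watermarked model samples from
\begin{equation}\label{eq:watermark}
\tP[V_t=v\mid V_{:t}]=
\begin{cases}
q_t\,\dfrac{p_t(v)}{\Gamma_t} & \text{if } v\in\G_t,\\[2ex]
(1-q_t)\,\dfrac{p_t(v)}{1-\Gamma_t} & \text{if } v\notin\G_t.
\end{cases}
\end{equation}
In words, it picks green with probability $q_t$ and red otherwise, and then samples from the LLM conditioned on that color. The unwatermarked model has $q_t=\Gamma_t$, and the \emph{hard} watermark has $q_t=1$. We write $\E$ and $\tE$ for expectations without and with the watermark.

\section{Optimality of the OPT Watermark}
\label{sec:opt}

Let $N_g$ count the positions with $V_t\in\G_t$, and let $\lPPL=-\frac1T\sum_{t=1}^T\log p_t(V_t)$. The test-text trade-off is the problem
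\begin{equation}\label{eq:problem}
\max_{\Delta\in\Upsilon}\ \tE[N_g]\qquad\text{and}\qquad\min_{\Delta\in\Upsilon}\ \tE[\lPPL].
\end{equation}
The original formulation subtracts the constants $\E[N_g]$ and $\E[\lPPL]$, which affects no comparison. A watermark is \emph{Pareto optimal} if no other is at least as good in both objectives and strictly better in one.

With $\mathrm I_{\G_t}$ the indicator of the green list, define the damage
\begin{equation}\label{eq:B}
B_t=\sum_{v\in\V}\frac{\Gamma_t-\mathrm I_{\G_t}(v)}{\Gamma_t(1-\Gamma_t)}\,p_t(v)\log p_t(v).
\end{equation}
The OPT watermark with threshold $\beta$ has green probability
\begin{equation}\label{eq:OPT}
q_t^*=
\begin{cases}
1 & \text{if } B_t\leq\beta,\\
\Gamma_t & \text{if } B_t>\beta.
\end{cases}
\end{equation}

A watermark also changes which prefixes occur. \citet{Wouters} assumes that this change does not affect expectations. We need the assumption only in the instances in which it is used there. Let $H_t=-\sum_vp_t(v)\log p_t(v)$.
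\begin{itemize}
\item[(A)] For each $t$, the mean of $H_t$ and the distribution of $(\Gamma_t,B_t)$ are the same under all watermarks.
\end{itemize}
The first part enters in Appendix~A.2 of that paper. The second enters in its Appendix~A.3, where all competitors are evaluated against one distribution of $(\Gamma_t,B_t)$.

\begin{theorem}
Assume \textup{(A)} and let $\beta\geq0$. If $\Delta\in\Upsilon$ is at least as good as OPT in both objectives of Equation~\eqref{eq:problem}, then it generates the same distribution of texts as OPT. In particular, OPT is Pareto optimal.
\end{theorem}

The last sentence is the theorem of \citet{Wouters}. Appendix~\ref{app:main} gives an intuitive argument and the formal proof. Appendix~\ref{app:converse} adds a converse: up to the treatment of ties $B_t=\beta$, there are no Pareto optimal watermarks besides OPT and its limit, the hard watermark.

\subsection{Other Objectives}
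\label{sec:other}

\citet{Wouters} states two variants of the result, and both follow from the same proof (Appendix~\ref{app:other}).

First, the green count may be replaced by the power $\tP[N_g\geq n^*]$ of the test, where $1\leq n^*\leq T$. As in the original, this variant assumes that under each watermark the indicators of the events $V_t\in\G_t$ are independent and identically distributed. The further assumption made there, that the green-red split is unbiased, is not needed.

Second, for either measure of test quality, the log-perplexity may be replaced by $\frac1T\sum_t[\log p_t(V_t)]^2$. The Pareto optimal rule, called OPT$'$, is obtained by using
\[
B_t'=\sum_{v\in\V}\frac{\mathrm I_{\G_t}(v)-\Gamma_t}{\Gamma_t(1-\Gamma_t)}\,p_t(v)[\log p_t(v)]^2
\qquad\text{and}\qquad
H_t'=\sum_{v\in\V}p_t(v)[\log p_t(v)]^2
\]
in place of $B_t$ and $H_t$ in Equation~\eqref{eq:OPT} and in (A).

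\section{The Role of the Prefix Assumption}
\label{sec:assumption}

The shift formulas of \citet{Wouters} need only that the means of $\Gamma_t$ and $H_t$ do not depend on the watermark. One might hope that this also suffices for optimality. The following example shows that it does not, so the second part of (A) cannot be reduced to a condition on the mean of $\Gamma_t$.

Take $T=4$, $\V=\{1,2,3,4\}$ and $\G_t=\{1,2\}$. Let $p_1$ be uniform, and for $t\geq2$ let
\[
p_t=\tfrac18(2,2,3,1)\ \text{ if $V_1$ is green},\qquad
p_t=\tfrac18(3,1,2,2)\ \text{ if $V_1$ is red}.
\]
Both $\Gamma_t=\frac12$ and $H_t$ are deterministic. We have $B_1=0$. For $t\geq2$, $B_t$ equals $b=\frac14\log\frac{27}{16}>0$ after a green first token and $-b$ after a red one.

For $0\leq\beta<b$, OPT forces the first token to be green and never intervenes again. Relative to the LLM, it gains $\frac12$ in expected green count and leaves the expected log-perplexity unchanged. Now consider the watermark that forces green where $B_t<0$ and does nothing elsewhere. With probability $\frac12$ it intervenes three times. It therefore gains $\frac34$ in expected green count and lowers the expected log-perplexity by $\frac{3b}{16}$, beating OPT in both objectives.

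\section{Related Work}
\label{sec:related}

The green-red construction is due to \citet{KGW}. The class~\eqref{eq:watermark}, the OPT rule, its optimality and both variants are due to \citet{Wouters}, who also observed that these watermarks preserve the distribution within each color. That paper contains the only published proof of the theorem that we know of.

A second line of work optimizes watermarks under other criteria. \citet{Cai} use Lagrangian duality to trade green probability against Kullback--Leibler divergence. \citet{Gloaguen} derive several watermarks from constrained problems at the level of a single token, including problems with perplexity constraints. Their feasible set is not restricted to the class~\eqref{eq:watermark}, and their perplexity-constrained solutions differ from OPT.

Finally, the method has classical sources. With the prefix distribution held fixed, the problem is a fractional knapsack problem \citep{Dantzig}, and $\beta$ is a multiplier in the sense of \citet{Everett}. Averaging a pointwise inequality and examining its equality case is the textbook proof of the Neyman--Pearson lemma \citep[Theorem~3.2.1]{LR}, and we claim no novelty for this device. Substituting that lemma into the original proof would shorten its last stage, while leaving the derivation of the shift formulas in place. Maximizing a weighted sum of the objectives would not by itself settle $\beta=0$, where the green count has weight zero. In the proof below, conditioning on the color replaces the derivation, and the strictness in Inequality~\eqref{eq:key} settles $\beta=0$ together with every other case.

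\section{Conclusion and Discussion}

At a given prefix, the expected contribution of the next token to the log-perplexity is an affine function of the green probability, and OPT chooses an endpoint according to the slope. Its Pareto optimality follows by averaging this observation.

The proof also isolates what is required of the language model. Assumption (A) serves only to ensure that two numbers, the averages $\av{q^*}$ and $\av{c^*}$ defined below, do not depend on which watermark generates the prefixes. How closely this holds for a particular LLM is an empirical question that we do not address.

\appendix

\section{The objectives and the proof of optimality}
\label{app:main}

\subsection{Test and text quality}
\label{app:objectives}

Call $-\log p_t(v)$ the \emph{cost} of token $v$. The fraction in Equation~\eqref{eq:B} equals $-1/\Gamma_t$ on green tokens and $1/(1-\Gamma_t)$ on red ones. So $B_t$ is the mean cost of a green draw minus the mean cost of a red draw. The conditional mean cost of the next token is therefore affine in the green probability, with slope $B_t$ and with value $H_t$ at $\Gamma_t$. For a watermark $\Delta$ and for OPT it equals, respectively,
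\begin{equation}\label{eq:cost}
c_t=H_t+(q_t-\Gamma_t)B_t\qquad\text{and}\qquad c_t^*=H_t+(q_t^*-\Gamma_t)B_t.
\end{equation}

Write $\av{x}=\frac1T\sum_t\tE[x_t]$ for the average over the prefixes generated by $\Delta$. The pairs of objective values in Equation~\eqref{eq:problem} are
\begin{equation}\label{eq:values}
\bigl(T\av{q},\av{c}\bigr)\ \text{ for }\Delta,\qquad
\bigl(T\av{q^*},\av{c^*}\bigr)\ \text{ for OPT}.
\end{equation}
Both follow by conditioning on the prefix. For OPT, Assumption (A) lets us use the prefixes of $\Delta$, since $q_t^*$ and $c_t^*-H_t$ are functions of $(\Gamma_t,B_t)$. All averages are defined, because $c_t\geq0$, $0\leq H_t\leq\log N$ and $0\leq c_t^*\leq\log N+\beta$.

\subsection{Pareto optimality}
\label{app:proof}

\subsubsection*{Intuitive argument}

Think of $B_t$ as the unit price of green probability. OPT buys all that is offered at a price of at most $\beta$. A competitor saves at most $\beta$ on each unit it gives up, and pays more than $\beta$ for each unit it adds. To hold as much as OPT without spending more, it has to make the same purchases. This is the stone-carrying analogy of \citet{Wouters}, told in terms of prices.

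\subsubsection*{Formal proof}

Since $\Gamma_t\leq q_t\leq1$, we can have $q_t>q_t^*$ only where $B_t>\beta$, and $q_t<q_t^*$ only where $B_t\leq\beta$. Hence, at every prefix,
\begin{equation}\label{eq:key}
c_t-c_t^*=B_t\,(q_t-q_t^*)\ \geq\ \beta\,(q_t-q_t^*),\qquad\text{strictly if } q_t>q_t^*.
\end{equation}
If $\Delta$ is at least as good as OPT in both objectives, then \eqref{eq:values}, \eqref{eq:key} and $\beta\geq0$ give
\[
0\ \geq\ \av{c-c^*}\ \geq\ \beta\av{q-q^*}\ \geq\ 0.
\]
So \eqref{eq:key} is almost surely an equality, and thus $q_t\leq q_t^*$ almost surely. As $\av{q-q^*}\geq0$, this forces $q_t=q_t^*$ almost surely for every $t$. The two watermarks sample alike at every prefix that $\Delta$ reaches, and so they generate the same distribution of texts. \qed

\medskip
One may also read the original assumption as an approximation, in which both objectives are \emph{defined} by averaging over one fixed prefix distribution. Equation~\eqref{eq:values} then holds by definition, and the same lines prove Pareto optimality without (A).

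\subsection{The other objectives}
\label{app:other}

For OPT$'$, take $[\log p_t(v)]^2$ as the cost. Its green mean minus its red mean is $B_t'$, and its mean under $p_t$ is $H_t'\in[0,N]$. The proof is otherwise unchanged.

For the power, we follow the reduction of \citet{Wouters}. If the green indicators are independent and identically distributed, then $N_g$ is binomial with $T$ trials and success probability $s=\av{q}$. For $1\leq n^*\leq T$, the power is strictly increasing in $s$. Indeed, let $U_1,\dots,U_T$ be independent and uniform on $[0,1]$. The event that at least $n^*$ of them are at most $s$ grows when $s$ is raised to $s'$, and it gains the event that all of them lie in $(s,s']$. The power and the expected green count therefore rank watermarks identically, and they lead to the same Pareto optimal solutions.

\section{A converse}
\label{app:converse}

This appendix is not needed for the theorem. Assume (A) and let $\Delta$ be Pareto optimal for Equation~\eqref{eq:problem}. We show that, for some $\beta\in[0,\infty]$, almost surely $q_t=q_t^*$ wherever $B_t\neq\beta$.

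Let $F(\beta)$ be the value of $\av{q^*}$ at threshold $\beta$. This function is nondecreasing and right-continuous, and it tends to $1$ as $\beta\to\infty$. If $\av{q}=1$, take $\beta=\infty$. If $\av{q}\leq F(0)$, then by \eqref{eq:key} OPT with $\beta=0$ is at least as good as $\Delta$ in both objectives. The two must tie, and the theorem applies.

Otherwise, choose $\beta>0$ with $F(\beta-)\leq\av{q}\leq F(\beta)$. Multiply the shift of OPT on $\{B_t=\beta\}$ by a constant in $[0,1]$, chosen so that $\av{q^*}=\av{q}$. Equation~\eqref{eq:values} and the non-strict part of \eqref{eq:key} still hold for this rule, so $\av{c}\geq\av{c^*}$. Pareto optimality of $\Delta$ forces equality. The nonnegative quantity $(B_t-\beta)(q_t-q_t^*)$ then has average zero, and so it vanishes almost surely. \qed

\end{document}
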